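# A SHARP UNIQUENESS RADIUS AND THE THRESHOLD OF BISTABILITY FOR CLAMPED MARGUERRE–VON KÁRMÁN SHELLS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clamped Marguerre–von Kármán shells whose middle surface $\theta$ lies in $H_0^2$, under an edge load that does not buckle the flat plate. The depth $t$ of the shell and the size $\ell$ of the effective vertical load are measured in the energy norm, in units fixed by the von Kármán bracket. We prove that the equilibrium is unique if $\ell<R(t)$, where $R(t)=1$ for $t\le1$ and
$$R(t)=\min\Big\{1,\ t-2\Big(\frac{t^2-1}{3}\Big)^{3/2}\Big\}\quad\text{for }1\le t\le2 .$$
On every domain and for $1<t\le 2$, no larger radius works for all shells of depth at most $t$. The energy minimizer is unique for $\ell<1$ whatever the depth, and this bound is also sharp. In the absence of loads, the shallowest shells with a second equilibrium are, up to sign, exactly the ground states of $\Delta^2\theta=\det D^2\theta$. Every larger multiple of a ground state is bistable, and so is every sufficiently large multiple of any nonzero $C^2$ profile. On a disc, we identify the critical unloaded axisymmetric shell, without imposing symmetry on its equilibria.

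2020 *Mathematics subject classification*: primary 74K25; secondary 35J35, 74G30, 74G35, 49K20.

*Keywords and phrases*: Marguerre–von Kármán equations, uniqueness, bistability, sharp constant, admissible controls.

## 1. Introduction

The Marguerre–von Kármán equations describe the equilibria of a thin elastic shallow shell; see Ciarlet [3] for their derivation and Rao [13] for their solvability. A shell can snap through, so one load may support several equilibria, and this can happen even at zero load. Deciding when an unloaded shell has only one equilibrium is the stiffness problem discussed by Vorovich [18].

Uniqueness matters in optimal control, because it makes the state a function of the load. Bock et al. [1] took the uniqueness ball of Ciarlet and Rabier [4] as the admissible set for plates. They later allowed large loads by giving up uniqueness [2]. Riahi and Ghezal [14] extended the first approach to shells. They define the admissible loads as those with a unique equilibrium, and then work in a ball whose radius is expressed through the norm $\|B\|$ of the von Kármán bracket. These conditions are only sufficient.

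On the side of multiplicity, Kavian and Rao [9] showed that suitable unloaded shells have nontrivial equilibria, and Léger and Miara [10] constructed infinitely many for the membrane model. Rupprecht [15] treated thin simply supported shells by singular perturbation methods. Thresholds of bistability have been computed in reduced models by Hamouche et al. [8], and numerically and experimentally for spherical caps by Taffetani et al. [16].

We ask where uniqueness really ends: among all shells of a given depth, which one first acquires a second equilibrium, and under what load? Beyond a certain depth the question has an exact answer, which is the same on every domain. The worst shell obeys the cubic law of a two-bar (von Mises) truss. When there is no edge load, its shape solves an equation studied by Escudero and Peral [6] and Escudero et al. [5] as a model of epitaxial growth. We know of no earlier result that is sharp over all shapes of the shell. We know the note [9] only indirectly, and the explicit solutions used below may appear there. What we claim for them is their extremality and their stability.

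Section 2 states the problem and the contributions, and Section 3 collects preliminary results. Section 4 determines the uniqueness radius and applies it to optimal control. Section 5 treats unloaded shells and Section 6 axisymmetric ones. Section 7 lists what remains open.

## 2. Problem formulation and contributions

Let $\omega\subset\mathbb R^2$ be a bounded Lipschitz domain and let $X=H_0^2(\omega)$, with $(\eta,\varphi)_\Delta=\int_\omega\Delta\eta\,\Delta\varphi$. Write
$$[\eta,\varphi]=\partial_{11}\eta\,\partial_{22}\varphi+\partial_{22}\eta\,\partial_{11}\varphi-2\partial_{12}\eta\,\partial_{12}\varphi .$$
As in [14], the deformed surface $\xi\in X$ and the Airy function $\Phi\in X$ satisfy
$$\Delta^2\xi=[\Phi+\lambda\theta_0,\xi]+v+\Delta^2\theta,\qquad \Delta^2\Phi=[\theta,\theta]-[\xi,\xi].$$
Here $\theta\in X$ is the middle surface and $v\in H^{-2}(\omega)$ is the vertical load. The edge load is described by $\lambda\in\mathbb R$ and a biharmonic function $\theta_0\in H^2(\omega)$.

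Let $G:H^{-2}\to X$ be the inverse of $\Delta^2$, and put
$$B(\eta,\varphi)=G[\eta,\varphi],\quad Q(\eta)=B(\eta,\eta),\quad C(\eta)=B(Q(\eta),\eta),$$
$$L_1=B(Q(\theta),\cdot),\qquad L_2=B(\theta_0,\cdot).$$
Then $\Phi=Q(\theta)-Q(\xi)$, and the system reduces to
$$\xi-\lambda L_2\xi+C(\xi)-L_1\xi=Gv+\theta. \tag{2.1}$$

Except in Proposition 4.4, we assume that the edge load is subcritical for the flat plate:
$$A_\lambda=I-\lambda L_2\ \text{ is positive definite on }X. \tag{2.2}$$
Since $L_2$ is compact, $\langle\eta,\varphi\rangle=(A_\lambda\eta,\varphi)_\Delta$ is an equivalent scalar product. We denote its norm by $|\cdot|$ and define
$$b=\sup_{\eta\neq0}\frac{\|Q(\eta)\|_\Delta}{|\eta|^2},\qquad f=A_\lambda^{-1}(Gv+\lambda L_2\theta),\qquad t=b|\theta|,\qquad \ell=b|f| .$$
We call $t$ the *depth* and $f$ the *effective load*. For $\lambda=0$ we have $b=\|B\|$ (Lemma 3.4), so that
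$$t=\|B\|\,\|\theta\|_\Delta,\qquad \ell=\|B\|\,\|Gv\|_\Delta .$$

Consider the function
$$\rho(t)=t-2\big((t^2-1)/3\big)^{3/2},\qquad 1\le t\le2 .$$
It is strictly concave, with $\rho(1)=1$, $\rho(\sqrt2)>1$ and $\rho(2)=0$. Let $t_1\approx1.456$ be the root of $\rho=1$ in $(\sqrt2,2)$, and set
$$R(t)=1\ \ (0\le t\le t_1),\qquad R(t)=\rho(t)\ \ (t_1\le t\le2).$$

The main contribution is Theorem 4.3: equation (2.1) has a unique solution if $t<2$ and $\ell<R(t)$, and the function $R$ is optimal on $(1,2]$. Theorem 4.2 gives the corresponding sharp result for minimizers, at any depth. For comparison, take $\lambda=0$. The condition in [14, Theorem 4.4] admits the zero load only if $t<1$, and for our extremal shells it admits no load at all once $t\ge1$. Proposition 4.4 also doubles the radius in that theorem.

The second contribution concerns unloaded shells. Theorem 5.2 shows that $t=2$ is the threshold of bistability and finds all the critical shells. Theorem 5.3 shows that every nonzero $C^2$ profile is eventually bistable. Theorem 6.1 finds the threshold within the class of axisymmetric shells.

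## 3. Preliminary results

**LEMMA 3.1.**

(i) *The form $(B(\eta,\varphi),\psi)_\Delta=\int_\omega[\eta,\varphi]\psi$ is symmetric in $\eta,\varphi,\psi\in X$. The map $B$ sends weakly convergent pairs to strongly convergent sequences, and $L_2$ is compact and symmetric.*

(ii) *If $\chi\in H^2(\omega)$ and $\eta\in X$, then $\int_\omega\chi[\eta,\eta]=-\int_\omega\operatorname{cof}(D^2\chi)\nabla\eta\cdot\nabla\eta$. In particular,*
$$\int_\omega[\eta,\eta]=0,\qquad \int_\omega(x_1^2+x_2^2)[\eta,\eta]=-2\int_\omega\nabla\eta\cdot\nabla\eta. \tag{3.1}$$

PROOF. For (i), see [3, Theorem 5.8-2]. Part (ii) follows by integration by parts and density. □

Given $\xi$, put
$$\Phi=Q(\theta)-Q(\xi),\qquad S=A_\lambda^{-1}B(\Phi,\cdot),\qquad p=b\|\Phi\|_\Delta .$$
Since $\langle S\eta,\varphi\rangle=(\Phi,B(\eta,\varphi))_\Delta$, the operator $S$ is self-adjoint for $\langle\cdot,\cdot\rangle$ and its spectrum lies in $[-p,p]$. Equation (2.1) reads
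$$(I-S)\xi=\theta+f, \tag{3.2}$$
and the definition of $\Phi$ gives
$$\|\Phi\|_\Delta^2=\langle S\theta,\theta\rangle-\langle S\xi,\xi\rangle. \tag{3.3}$$
The solutions are the critical points of the energy
$$E(\xi)=\tfrac12|\xi-\theta|^2+\tfrac14\|Q(\xi)-Q(\theta)\|_\Delta^2-\langle f,\xi\rangle,$$
whose second variation is
$$E''(\xi)[d,d]=|d|^2-\langle Sd,d\rangle+2\|B(\xi,d)\|_\Delta^2\ge(1-p)|d|^2. \tag{3.4}$$

The next lemma is a standard minimality criterion; compare Gao and Strang [7].

**LEMMA 3.2.** *The energy attains its minimum. If $\xi$ is a solution, then*
$$E(\xi+d)-E(\xi)\ge\tfrac12(1-p)|d|^2\quad\text{for all }d\in X. \tag{3.5}$$
*In particular, a solution with $p<1$ is the unique minimizer.*

PROOF. The energy is coercive and weakly lower semicontinuous. At a solution, expansion gives
$$E(\xi+d)-E(\xi)=\tfrac12|d|^2-\tfrac12\langle Sd,d\rangle+\tfrac14\|Q(d)+2B(\xi,d)\|_\Delta^2 . \qquad\square$$

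**LEMMA 3.3.** *There is $e\in X$ with $|e|=\|Q(e)\|_\Delta=1/b$ and $C(e)=A_\lambda e$. For the shell $\theta=\tau e$, the state $\xi=se$ solves (2.1) precisely when*
$$f=\big(s^3+(1-\tau^2)s-\tau\big)e. \tag{3.6}$$
*Moreover, $E''(se)[e,e]=(1+3s^2-\tau^2)|e|^2$.*

PROOF. By Lemma 3.1, $\|Q(\eta)\|_\Delta$ attains its maximum $1/b$ on the ball $|\eta|\le1/b$, at a point $e$ of the boundary. The multiplier rule gives $C(e)=\nu A_\lambda e$, and pairing with $e$ gives $\nu=1$. The rest follows by substitution in (3.2) and (3.4). □

For $\lambda=0$ more can be said. The existence of $e$ and the bound $1/2$ in the next lemma are general facts about cubic forms (see Tkachev [17]). The equality case in (i) is special to the von Kármán bracket.

**LEMMA 3.4.** *Let $Y\neq\{0\}$ be a closed subspace of $X$ with $B(Y,Y)\subset Y$, and let $\beta=\sup_{\eta\in Y\setminus\{0\}}\|Q(\eta)\|_\Delta/\|\eta\|_\Delta^2$.*

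(i) *For $\eta,\varphi\in Y$ we have $\|B(\eta,\varphi)\|_\Delta\le\beta\|\eta\|_\Delta\|\varphi\|_\Delta$. Equality holds only if $\eta$ and $\varphi$ are linearly dependent.*

(ii) *The supremum is attained. Each maximizer is a multiple of some $e\in Y$ with $Q(e)=e$ and $\|e\|_\Delta=1/\beta$.*

(iii) *Every such $e$ satisfies $(B(e,d),d)_\Delta\le\frac12\|d\|_\Delta^2$ for all $d\in Y$ orthogonal to $e$.*

PROOF. (i) By (3.1), $\beta>0$. For unit vectors, the identity $4B(\eta,\varphi)=Q(\eta+\varphi)-Q(\eta-\varphi)$ and the parallelogram law give the bound. Suppose that equality holds and $\eta\ne\pm\varphi$. Equality in the triangle inequality gives $Q(\eta+\varphi)+\kappa Q(\eta-\varphi)=0$ for some $\kappa>0$. Applying $\Delta^2$, we obtain
$$[\eta+\varphi,\eta+\varphi]+\kappa[\eta-\varphi,\eta-\varphi]=0\quad\text{almost everywhere}.$$
This contradicts the second identity in (3.1).

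(ii) Attainment follows from Lemma 3.1. Let $u$ be a unit maximizer and $n=Q(u)/\beta$. Then $(B(u,n),u)_\Delta=\beta$, so $n=\pm u$ by (i). Take $e=n/\beta$.

(iii) Insert $\eta=e+\varepsilon d$ in $(Q(\eta),\eta)_\Delta\le\beta\|\eta\|_\Delta^3$. The two sides agree to first order in $\varepsilon$. Their coefficients of $\varepsilon^2$ are $3(B(e,d),d)_\Delta$ and $\frac32\|d\|_\Delta^2$. □

**REMARK 3.5.** The constant $\|B\|$ can be bounded explicitly. For $U\in C_c^\infty(\mathbb R^2;\mathbb R^3)$, the isoperimetric inequality (see Wente [19]) states that
$$\Big(\int U\cdot\partial_1U\wedge\partial_2U\Big)^2\le\frac1{32\pi}\Big(\int \nabla U:\nabla U\Big)^3 .$$
Apply it to $(\eta,\partial_1\eta,\partial_2\eta)$, after normalizing each component to have unit Dirichlet integral. This gives
$$(Q(\eta),\eta)_\Delta\le(3/(32\pi))^{1/2}\|\nabla\eta\|_{L^2}\|\eta\|_\Delta^2 .$$
By Lemma 3.4(ii), $\|B\|^2\le 3/(32\pi\Lambda)$, where $\Lambda=\inf\|\eta\|_\Delta^2/\|\nabla\eta\|_{L^2}^2$ is the buckling eigenvalue of the clamped plate.

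## 4. Uniqueness for the reduced equation

### 4.1. An estimate for the stress

The uniqueness arguments in [4, 14] bound the deflection. We bound the stress instead. For $0<c\le1$ and $k\in\mathbb R$, let
$$D_c(k)=(1-k)^2+ck>0,\qquad h_c(k)=k-\frac{k}{D_c(k)}=\frac{k^2(k+c-2)}{D_c(k)} .$$
Differentiation gives
$$h_c'(k)=1+\frac{k^2-1}{D_c(k)^2},\qquad h_c''(k)=-\frac{2(k^3-3k+2-c)}{D_c(k)^3}. \tag{4.1}$$

**LEMMA 4.1.** *Every solution satisfies*
$$p^2\le \ell^2/c+t^2\max\{h_c(p),0\}\quad\text{for all }c\in(0,1]. \tag{4.2}$$
*In particular,*
$$p\le\ell\ \text{ if }p\le1,\qquad p^2(2-p)\le\ell^2\ \text{ if }1\le p<2. \tag{4.3}$$

PROOF. The operator $D=D_c(S)$ is positive and invertible. Put $w=\xi-D^{-1}(I-S)\theta$. Since $f=(I-S)\xi-\theta$, completing the square gives
$$|f|^2+c\langle S\xi,\xi\rangle=\langle Dw,w\rangle+c\langle SD^{-1}\theta,\theta\rangle .$$
Together with (3.3), this yields
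$$\|\Phi\|_\Delta^2\le |f|^2/c+\langle h_c(S)\theta,\theta\rangle .$$
The function $h_c$ is nonpositive on $(-\infty,2-c]$. It is increasing on $[2-c,\infty)$ by (4.1), because $2-c\ge1$. Hence $h_c\le\max\{h_c(p),0\}$ on the spectrum of $S$. Multiplying by $b^2$ gives (4.2). The choices $c=1$ and $c=2-p$ give (4.3). □

### 4.2. The principal solution

**THEOREM 4.2.** *Assume (2.2) and let $\theta\in X$ be arbitrary. If $\ell<1$, then (2.1) has exactly one solution $\xi(v)$ with $p<1$. It satisfies $p\le\ell$, it is the unique minimizer of $E$, and it depends analytically on $v$. For two such loads,*
$$|\xi(v_1)-\xi(v_2)|\le\frac{|f_1-f_2|}{1-\max\{\ell_1,\ell_2\}} .$$
*For every $\ell_0>1$, there are a shell and a load with $\ell=\ell_0$ for which $E$ has at least two minimizers.*

PROOF. Let $\Sigma$ be the set of $\sigma\in[0,1]$ for which the effective load $\sigma f$ has a solution with $p<1$. It contains $0$, with $\xi=\theta$. It is open in $[0,1]$ by (3.4) and the implicit function theorem.

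To see that $\Sigma$ is closed, note that these solutions are minimizers by Lemma 3.2. Comparison with $\theta$ then gives $|\xi-\theta|\le2|f|$. They also satisfy $p\le\ell$ by (4.3). By Lemma 3.1, their weak limits are solutions with $p\le\ell<1$. Thus $\Sigma=[0,1]$.

Uniqueness follows from Lemma 3.2, and analyticity from the implicit function theorem. Adding the inequalities (3.5) for the two loads gives the Lipschitz estimate.

Finally, take $\theta=\ell_0e$ and $f=-\theta$, with $e$ as in Lemma 3.3. Then $E$ is even and $E''(0)[e,e]<0$. Its minimizers are therefore nonzero and occur in pairs. □

### 4.3. The uniqueness radius

**THEOREM 4.3.** *Assume (2.2).*

(i) *If $t<2$ and $\ell<R(t)$, then $\xi(v)$ is the only solution of (2.1).*

(ii) *Let $1<T\le2$ and $\varepsilon>0$. There are $\theta,v\in C_c^\infty(\omega)$ with $t<T$ and $\ell<R(T)+\varepsilon$ for which (2.1) has at least two solutions.*

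PROOF. (i) By Theorem 4.2, it suffices to exclude solutions with $p\ge1$. Suppose that there is one. For $1\le p\le3/2$ we have
$$p^2(2-p)-1=(p-1)(1+p-p^2)\ge0,$$
which contradicts (4.3) because $\ell<1$. Hence $p>3/2$.

We now choose $c$ so that (4.2) is an equality at a fold of the cubic (3.6). Put
$$\tau=\max\{t,t_1\},\quad s=\Big(\frac{\tau^2-1}{3}\Big)^{1/2},\quad r=\tau-2s^3=R(t),$$
$$p_0=1+2s^2,\qquad c=\frac{2sr}{p_0}.$$
Then $0<r\le1$ and $0<c\le1/\sqrt2$. Also $p_0>5/3$, since $\tau>\sqrt2$. Define
$$F(k)=k^2-r^2/c-\tau^2h_c(k).$$
We have $D_c(p_0)=4s^4+2sr=2s\tau$. Using $\tau^2=1+3s^2$, we obtain
$$F(p_0)=p_0\Big(p_0-\frac r{2s}-\tau^2+\frac\tau{2s}\Big)=p_0(p_0-\tau^2+s^2)=0,$$
$$F'(p_0)=2p_0-\tau^2-(1+s^2)=0 .$$
For $k\ge3/2$ we have $k^3-3k+2\ge7/8>c$, so $F$ is convex there by (4.1). Consequently
$$F\ge0\quad\text{on }[3/2,\infty). \tag{4.4}$$

If $p\ge2-c$, then $h_c(p)\ge0$. Since $\ell<r$ and $t\le\tau$, inequality (4.2) gives $F(p)<0$, contrary to (4.4).

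If $3/2<p<2-c$, then (4.4) at $k=2-c$ gives $r^2\le c(2-c)^2$. The function $k^2(2-k)$ decreases on $[3/2,2]$. Hence, by (4.3),
$$r^2\le c(2-c)^2\le p^2(2-p)\le\ell^2,$$
contrary to $\ell<r$.

(ii) Choose $\tau\in(1,T)$ with $\rho(\tau)<R(T)+\varepsilon$. This is possible with $\tau$ near $1$ if $T\le t_1$, and with $\tau$ near $T$ otherwise. Take $\theta=\tau e$ and $\xi=se$.

At $s=-((\tau^2-1)/3)^{1/2}$, the load (3.6) is $-\rho(\tau)e$. For slightly larger $s$ we still have $\ell<R(T)+\varepsilon$, and now $E''(\xi)[e,e]<0$.

Replace $\theta$ and $\xi$ by nearby functions in $C_c^\infty(\omega)$, and define
$$v=\Delta^2(\xi-\theta)-[\Phi+\lambda\theta_0,\xi].$$
The strict inequalities persist by continuity. Since $\Phi$ and $\theta_0$ are smooth in $\omega$, we have $v\in C_c^\infty(\omega)$. The solution $\xi$ is not a minimizer, so Lemma 3.2 provides a second solution. □

The ball in [14, Theorem 4.4] is centred at the load $-\Delta^2\theta$, which flattens the shell. It is given by $\|Gv+\theta\|_\Delta<K^{3/2}/\|B\|$, where $K$ is a lower bound for $I-\lambda L_2-L_1$.

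**PROPOSITION 4.4.** *If $I-\lambda L_2-L_1\ge KI$ with $K>0$, then (2.1) has a unique solution whenever*
$$\|Gv+\theta\|_\Delta<2K^{3/2}/\|B\| .$$

PROOF. Equations (3.2)–(3.5) use only that $A_\lambda$ is bounded, symmetric and coercive. Apply them with $A=I-\lambda L_2-L_1$ in place of $A_\lambda$, with $0$ in place of $\theta$, and with $f=A^{-1}(Gv+\theta)$. For any solution,
$$\|\Phi\|_\Delta^2=-\langle S\xi,\xi\rangle\le\tfrac14|\xi-S\xi|^2=\tfrac14|f|^2 .$$
Now $b\le\|B\|/K$ and $|f|\le K^{-1/2}\|Gv+\theta\|_\Delta$. Thus every solution has $p<1$, and Lemma 3.2 applies. □

We have not used the assumption, made in [14], that $L_1$ is positive definite. The uniqueness proof there needs only an upper bound on $L_1$.

### 4.4. Application to optimal control

**COROLLARY 4.5.** *Assume (2.2) and $t<2$. Let $\mathcal V\subset L^2(\omega)$ be nonempty, closed, bounded and convex, with $\ell<R(t)$ for all $v\in\mathcal V$. Let $J:X\to\mathbb R$ and $j:L^2(\omega)\to\mathbb R$ be Fréchet differentiable, with $j$ weakly lower semicontinuous. Then $J(\xi(v))+j(v)$ has a minimizer in $\mathcal V$. Every minimizer $v^*$ satisfies*
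$$\int_\omega\big(P+\nabla j(v^*)\big)(v-v^*)\ge0\quad\text{for all }v\in\mathcal V,$$
*where $P\in X$ is the unique solution of $E''(\xi(v^*))[P,\cdot]=J'(\xi(v^*))$. The same holds at any depth under the condition $\ell<1$, if the state is defined to be the minimizer of $E$.*

PROOF. The operator $G:L^2\to X$ is compact. By Theorem 4.2, the state map therefore sends weakly convergent sequences in $\mathcal V$ to strongly convergent ones. This gives existence.

The form $E''(\xi(v^*))$ is coercive by (3.4). Differentiating the state equation gives $E''(\xi(v^*))[\xi'(v^*)u,\varphi]=\int_\omega u\varphi$ for $u\in L^2$ and $\varphi\in X$. Taking $\varphi=P$ gives the optimality condition. □

## 5. Unloaded shells

From now on, $\lambda=0$ and $v=0$. Then $\xi=\theta$ is the unique minimizer of $E$. We call the shell *bistable* if $E$ has another local minimizer.

### 5.1. The threshold

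A *ground state* is a nonzero solution of least norm in $X$ of
$$\Delta^2u=\det D^2u,\qquad\text{that is,}\quad Q(u)=2u .$$
Every nonzero solution has $\|u\|_\Delta\ge2/\|B\|$. By Lemma 3.4 with $Y=X$, the ground states are therefore exactly the functions $2e$ with $Q(e)=e$ and $\|e\|_\Delta=1/\|B\|$. They are the least-energy solutions of the problem studied in [5, 6].

**LEMMA 5.1.** *Let $Q(e)=e\ne0$, and suppose that $(B(e,d),d)_\Delta\le\frac12\|d\|_\Delta^2$ for all $d\in X$ orthogonal to $e$. For $\tau>2$, the shell $\theta=\tau e$ has the strict local minimizer*
$$\xi=-\sigma e,\qquad \sigma=\tfrac12\big(\tau+\sqrt{\tau^2-4}\big).$$

PROOF. The state $se$ is a solution when $(s-\tau)(s^2+\tau s+1)=0$, and $s=-\sigma$ is a root. Here $\sigma>1$ and $\tau=\sigma+1/\sigma$, so that $\Phi=(2+\sigma^{-2})e$.

Let $M=B(e,\cdot)$. This operator is compact and self-adjoint, and its spectrum lies in $(-\infty,\frac12]\cup\{1\}$. By (3.4), the second variation is represented by $m(M)$, where
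$$m(\mu)=1-(2+\sigma^{-2})\mu+2\sigma^2\mu^2 .$$
For $\mu\le0$ we have $m(\mu)\ge1$. For $0<\mu\le\frac12$ and for $\mu=1$, we have
$$m(\mu)>1-3\mu+2\mu^2=(1-\mu)(1-2\mu)\ge0 .$$
Thus $m$ is positive on the spectrum of $M$, and $E''(\xi)$ is coercive. □

**THEOREM 5.2.** *Let $\lambda=0$ and $v=0$.*

(i) *If $\|\theta\|_\Delta\le2/\|B\|$, then $\xi=\theta$ is the only solution, unless $\theta$ or $-\theta$ is a ground state. In that case there is exactly one other solution, namely $\xi=-\theta/2$.*

(ii) *If $u$ is a ground state and $a>1$, then the shell $au$ is bistable.*

*Consequently, the infimum of $\|\theta\|_\Delta$ over bistable shells is $2/\|B\|$.*

PROOF. (i) For $d=\xi-\theta$, equation (2.1) becomes $d+B(Q(d)+2B(\theta,d),\theta+d)=0$. Pairing with $d$ and completing the square, we obtain
$$\|d\|_\Delta^2+\big\|Q(d)+\tfrac32B(\theta,d)\big\|_\Delta^2=\tfrac14\|B(\theta,d)\|_\Delta^2. \tag{5.1}$$
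Suppose that $d\neq0$. Then $\|B(\theta,d)\|_\Delta\ge2\|d\|_\Delta$. Hence $\|\theta\|_\Delta=2/\|B\|$, and equality holds in Lemma 3.4(i). So $d$ is a multiple of $\theta$, and $\theta$ is a maximizer. By Lemma 3.4(ii), $\theta=\pm2e$.

Since (2.1) is invariant under $(\theta,\xi)\mapsto(-\theta,-\xi)$ when $v=0$, we may take $\theta=2e$. Then $\xi=se$, and the equation is $(s-2)(s+1)^2=0$.

(ii) Combine Lemma 3.4(iii) and Lemma 5.1. □

### 5.2. Deep shells

We use the following theorem, which goes back to Šverák [11, Theorem 6.1 of the arXiv version]. If $U$ is a disc, $\eta\in H^2(U)$ and $\det D^2\eta\ge c_0>0$ almost everywhere, then $\eta$ is convex or concave in $U$.

**THEOREM 5.3.** *Let $\lambda=0$, $v=0$ and $0\ne\theta\in X\cap C^2(\omega)$. Then the shell $a\theta$ is bistable for all sufficiently large $a$.*

PROOF. By (3.1), the continuous function $\det D^2\theta$ has mean zero and does not vanish identically. Hence $\det D^2\theta\ge c_0>0$ on some disc $U\subset\omega$.

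Put $N(\eta)=\int_U\Delta\eta$. If $Q(\eta)=Q(\theta)$, then $\det D^2\eta=\det D^2\theta$. By the quoted theorem, $\Delta\eta$ has one sign in $U$, and its absolute value there is at least $2\sqrt{c_0}$. Therefore
$$Q(\eta)=Q(\theta)\ \Longrightarrow\ N(\eta)\ne0. \tag{5.2}$$

For the shell $a\theta$, the energy of the state $a\eta$ is $a^2E_a(\eta)$, where
$$E_a(\eta)=\tfrac12\|\eta-\theta\|_\Delta^2+\tfrac14a^2\|Q(\eta)-Q(\theta)\|_\Delta^2 .$$
Let $\eta_a$ minimize $E_a$ on the closed half-space $\{N(\eta)N(\theta)\le0\}$. This half-space contains $-\theta$ but not $\theta$, so $\eta_a\ne\theta$ and $E_a(\eta_a)\le2\|\theta\|_\Delta^2$.

Suppose that $N(\eta_a)=0$ along a sequence $a\to\infty$. A weak limit point $\eta$ would satisfy $Q(\eta)=Q(\theta)$ and $N(\eta)=0$, contrary to (5.2). For large $a$, the point $\eta_a$ is thus interior to the half-space and is a local minimizer. □

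## 6. Axisymmetric shells

Let $\omega$ be the unit disc, with polar coordinates $(r,\phi)$. Let $Y$ be the space of radial functions in $X$. It satisfies the hypothesis of Lemma 3.4, and $\beta$ and $e$ now refer to this space.

The function $e$ is smooth up to the boundary [5, Theorem 2.3]. Integrating $\Delta^2e=[e,e]$ once gives $r(\Delta e)'=(e')^2$. Hence $q=-e'/r$ satisfies
$$q''+\frac3rq'+q^2=0,\qquad q'(0)=0,\quad q(1)=0. \tag{6.1}$$
This is the Lane–Emden equation of index two in four dimensions. A nonzero solution is strictly decreasing, because
$$-r^3q'(r)=\int_0^rs^3q(s)^2\,ds. \tag{6.2}$$
It is therefore positive on $[0,1)$. By the scaling $q\mapsto\kappa^2q(\kappa\,\cdot)$, it is unique. Define
$$\theta_*(r)=2e(r)=2\int_r^1s\,q(s)\,ds .$$
The Pohozaev identity for (6.1) is $\int_0^1r^3q^3=\frac32q'(1)^2$, and it gives $\|\theta_*\|_\Delta^2=12\pi q'(1)^2$. Numerical integration, which is not used in any proof, gives $\|\theta_*\|_\Delta\approx68.9$ and $\theta_*(0)\approx9.3$.

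**THEOREM 6.1.** *Let $\omega$ be the unit disc, $\lambda=0$ and $v=0$.*

(i) *If $\theta$ is radial, $\|\theta\|_\Delta\le\|\theta_*\|_\Delta$ and $\theta\ne\pm\theta_*$, then $\xi=\theta$ is the only solution in $X$, radial or not.*

(ii) *For every $a>1$, the shell $a\theta_*$ has the strict local minimizer $-\frac12(a+\sqrt{a^2-1})\theta_*$ in $X$.*

PROOF. *Step 1: Fourier decomposition.* For functions $u$ on $(0,1]$ with $u(1)=0$, put
$$I_n(u)=\int_0^1\Big(|u'|^2+\frac{n^2|u|^2}{r^2}\Big)r\,dr .$$
In this proof, $|\cdot|$ denotes the modulus. For $d\in C_c^\infty(\omega)$, write $\partial_1d+i\partial_2d=\sum_{n\in\mathbb Z}F_n(r)\exp(in\phi)$. Then
$$\Delta d=\sum_n(F_n'+nF_n/r)\exp(i(n-1)\phi),\qquad \int_0^1|F_n'+nF_n/r|^2r\,dr=I_n(F_n).$$
Since $\Delta d$ is real, $a_k:=I_{1+k}(F_{1+k})=I_{1-k}(F_{1-k})$. If $d\perp Y$, then $a_0=0$ and
$$\|d\|_\Delta^2=4\pi\sum_{k\ge1}a_k .$$
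Smooth compactly supported functions of this kind are dense in $Y^\perp$.

The bracket $[d,d]$ is twice the Jacobian of $\nabla d$. By Green's formula, its integral over the disc of radius $r$ is $2\pi\sum_n n|F_n(r)|^2$. For $\theta\in Y$ and $g=-\theta'$, we thus have
$$(B(\theta,d),d)_\Delta=2\pi\sum_nn\int_0^1g|F_n|^2\,dr. \tag{6.3}$$
In particular, $(Q(\theta),\theta)_\Delta=2\pi\int_0^1g^3$, while $\|\theta\|_\Delta^2=2\pi I_1(g)$. By Lemma 3.4,
$$\gamma:=\sqrt{2\pi}\,\beta=\sup_u\frac{\int_0^1|u|^3\,dr}{I_1(u)^{3/2}} .$$
For $u=r(1-r^2)^2$ we have $\int_0^1u^3=1/112$ and $I_1(u)=4/15$. Hence $\gamma^2>0.004$.

*Step 2: the nonradial modes.* Put $c_0=0$. For $n\ge1$, let $c_n$ be the best constant in
$$n\int_0^1|g||u|^2\,dr\le c_nI_1(g)^{1/2}I_n(u).$$
Hölder's inequality gives $c_1\le\gamma$.

For $n\ge2$ we use two estimates. First, regard $w=rg$ as a function of $y=r^2$. Then $I_1(g)=2\int_0^1w_y^2\,dy$ and $w^2\le y(1-y)\int_0^1w_y^2\,dy$. Hence
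$$g(r)^2\le\tfrac12(1-r^2)I_1(g).$$
Second, Wirtinger's inequality for $\sqrt r\,u$ gives $I_{1/2}(u)\ge\pi^2\int_0^1|u|^2r\,dr$. With $m=n^2-\frac14$, it follows that
$$I_n(u)\ge\int_0^1\Big((m+\pi^2)r+m\,\frac{1-r^2}{r}\Big)|u|^2dr\ge2\sqrt{m(m+\pi^2)}\int_0^1\sqrt{1-r^2}\,|u|^2dr .$$
Therefore $c_n^2\le n^2/(8m(m+\pi^2))$. This bound decreases with $n$ and gives
$$c_2^2<0.010,\qquad c_3^2<0.007,\qquad c_n^2<0.005\quad(n\ge4).$$
Together with $c_1\le\gamma$ and $\gamma^2>0.004$, we obtain
$$c_{k+1}^2+c_{k-1}^2\le\tfrac{15}4\gamma^2\quad\text{for all }k\ge1 .$$

Let $g_\pm$ be the positive and negative parts of $g$, so that $I_1(g_+)+I_1(g_-)=I_1(g)$. For $d\perp Y$, formula (6.3) and the Cauchy–Schwarz inequality give
$$(B(\theta,d),d)_\Delta\le2\pi\sum_{k\ge1}\big(c_{k+1}I_1(g_+)^{1/2}+c_{k-1}I_1(g_-)^{1/2}\big)a_k\le\frac{\sqrt{15}}4\,\beta\|\theta\|_\Delta\|d\|_\Delta^2 .$$
The same bound holds for $-\theta$.

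*Step 3: proof of (i).* The self-adjoint operator $B(\theta,\cdot)$ preserves $Y$ and $Y^\perp$. We have $\beta\|\theta\|_\Delta\le2$. So its norm is at most $2$ on $Y$, and by Step 2 it is less than $2$ on $Y^\perp$.

If $d=\xi-\theta\ne0$, then (5.1) gives $\|B(\theta,d)\|_\Delta\ge2\|d\|_\Delta$. This forces $d\in Y$, $\beta\|\theta\|_\Delta=2$ and equality in Lemma 3.4(i). By Lemma 3.4(ii) and the uniqueness for (6.1), $\theta=\pm\theta_*$, which was excluded.

*Step 4: proof of (ii).* By Lemma 3.4(iii) and Lemma 5.1, it suffices to prove that $(B(e,d),d)_\Delta\le\frac12\|d\|_\Delta^2$ on $Y^\perp$. Put
$$z(r)=\frac{r^4q(r)^2}{2\int_0^rs^3q(s)^2\,ds}-1 .$$
Since $q$ is nonnegative and decreasing, $|z|\le1$. Differentiating and using (6.2), we find
$$rz'=2(1-z^2)-r^2q .$$
For real $u\in C_c^\infty(0,1)$, integration by parts then gives
$$0\le\int_0^1(ru'-nzu)^2\frac{dr}r=I_n(u)-n\int_0^1rq\,u^2dr-n(n-2)\int_0^1(1-z^2)u^2\frac{dr}r .$$
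By density, $n\int_0^1rq|F_n|^2dr\le I_n(F_n)$ for all $n\ge2$.

Now use (6.3) with $\theta=e$, so that $g=rq\ge0$. The terms with $n\le0$ are nonpositive, and $F_1=0$. Hence
$$(B(e,d),d)_\Delta\le2\pi\sum_{k\ge1}a_k=\tfrac12\|d\|_\Delta^2 . \qquad\square$$

## 7. Conclusions and commentary

For depths $1<T\le2$ and subcritical edge loads, we have found the largest ball of effective loads, centred at zero, on which every shell of depth at most $T$ has a unique equilibrium. Its normalized radius $R(T)$ does not depend on the domain. An individual shell may have a larger ball. Without loads, uniqueness first fails at the ground states of $\Delta^2\theta=\det D^2\theta$, and bistability begins immediately beyond them.

Three questions remain. First, we have not determined the optimal radius for $T\le1$; for the plate, Proposition 4.4 shows that it is at least $2$. Second, we have not proved that the ground state on the disc is radial. Remark 3.5 and Theorem 6.1 only place the threshold $2/\|B\|$, taken over all shells on the unit disc, between $44.3$ and $\|\theta_*\|_\Delta$. Third, it would be interesting to know whether the disc has the lowest threshold among domains of given area.
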